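\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}

\title{Binary and ternary entropic matroids via parallel hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the known theorem that, for $p=2,3$, a matroid is $p$-entropic if and only if it is $\F_p$-representable. One induction handles both fields. It rests on two facts: disjoint hyperplanes are parallel, and every permutation of $\F_2$ or $\F_3$ is affine. No minors, polynomial expansions or case analysis are needed. For completeness, we also verify a known example of a $9$-entropic matroid that is not representable over any field.
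\end{abstract}

\section{Introduction}
The joint entropy of a set of random variables behaves much like the dimension of a set of vectors. When all joint entropies are integers, in the base given by the alphabet size, they form the rank function of a matroid, and one may ask whether this matroid also comes from vectors. Over two or three symbols it does. This goes back to Beimel and Chor~\cite{bc}, and Abbe and Spirkl~\cite{as} gave another proof by means of forbidden minors. Our purpose is to prove it more simply. We begin with the terminology.

\subsection{Definitions}
We follow Oxley~\cite{oxley}. A \emph{matroid} $M=(E,r)$ consists of a finite set $E$ and a monotone, submodular function $r\colon 2^E\to\mathbb{Z}$ with $0\le r(S)\le |S|$. A set $S$ is \emph{independent} if $r(S)=|S|$, and a \emph{circuit} is a minimal dependent set. The matroid is \emph{$\F$-representable} if there is a matrix over the field $\F$, with columns indexed by $E$, whose linearly independent sets of columns are exactly the independent sets of $M$. In that case $r(S)$ is the rank of the columns in $S$.

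A \emph{hyperplane} of $\F^n$ is a set $\{x : \ell(x)=c\}$, where $\ell$ is a nonzero linear form and $c\in\F$. If two linear forms are linearly independent, then they take every pair of values. Hence disjoint hyperplanes are \emph{parallel}, that is, they can be written with the same form $\ell$.

\subsection{Entropic Matroids}
For a random vector $X=(X_e)_{e\in E}$ and $S\subseteq E$, let $X[S]=(X_e)_{e\in S}$. An \emph{outcome} of a random variable is a value that it takes with positive probability.

\begin{definition}
Let $q\ge2$ be an integer. A matroid $(E,r)$ is \emph{$q$-entropic} if there are random variables $(X_e)_{e\in E}$ on a $q$-element alphabet with $H(X[S])=r(S)$ for all $S\subseteq E$, where $H$ denotes Shannon entropy in base $q$.
\end{definition}

We use two basic properties of entropy.
\begin{enumerate}
\item[(H1)] A random variable with values in a set of size $q^k$ has entropy $k$ if and only if it is uniform on that set.
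\item[(H2)] If $H(Y,Z)=H(Y)$, then each outcome of $Y$ extends to exactly one outcome of $(Y,Z)$.
\end{enumerate}
The passage from vectors to random variables is standard.

\begin{lemma}\label{lem:easy}
For a prime power $q$, every $\F_q$-representable matroid is $q$-entropic.
\end{lemma}
\begin{proof}
Let $X$ be uniform on the row space of a representing matrix. Then $X[S]$ is uniform on the projection of that space to the coordinates in $S$, which has $q^{r(S)}$ elements.
\end{proof}

\subsection{Results}
Our contribution is a short proof of the following theorem.

\begin{theorem}[Beimel and Chor~\cite{bc}, Abbe and Spirkl~\cite{as}]\label{thm:main}
Let $p\in\{2,3\}$. A matroid is $p$-entropic if and only if it is $\F_p$-representable.
\end{theorem}

Apart from Lemma~\ref{lem:easy}, the whole proof is in Section~\ref{sec:main}. The later sections are supplements. They show that the theorem fails for nine symbols, locate the step that fails for primes $p\ge5$, and describe the underlying distributions when $p=2,3$.

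\section{Further Related Literature}
Abbe and Spirkl~\cite{as} first show that $p$-entropic matroids are closed under minors. They then rule out $U_{2,4}$ for $p=2$ and $U_{2,5}$, $U_{3,5}$, $F_7$ and $F_7^*$ for $p=3$, and conclude by the forbidden minor theorems of Tutte and of Reid, Bixby and Seymour. None of these steps is used here.

The closest earlier work is that of Beimel and Chor~\cite{bc}, written in the language of ideal secret sharing. They show that the function by which a minimal authorized set recovers the secret is affine, and they read off a representation from the scheme. The plan of finding a linear equation on each circuit is thus theirs, and we keep it. What we simplify is the central step of finding that equation. They treat the two fields separately. Over $\F_3$ they expand the function as a multivariate polynomial, and use substitutions to exclude first the monomials containing a square and then the products of several variables. All of this is replaced by the remark that disjoint hyperplanes are parallel. Theorem~\ref{thm:main} is also familiar in the equivalent settings of almost affine codes~\cite{sa} and partition representations~\cite{matus}.

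The statement of Lemma~\ref{lem:latin} below is known: it is the classification of Latin hypercubes of orders two and three; see McKay and Wanless~\cite{mw} and the references there. The ingredients of its proof also have precedents. Alderson~\cite[Theorem~4]{alderson} treats the binary case by induction on slices and a parity argument. Kalantari and Khazaei~\cite[Lemma~3.2]{kk5} use the fact that disjoint lines have equal slopes to find the orthogonal mates of the addition table of $\F_5$.

For larger alphabets, Kalantari and Khazaei~\cite{kk4,kk5} recently proved the analogues of Theorem~\ref{thm:main} for four and five symbols, using forbidden minors and foundations of matroids respectively. As reported there, Beimel, Ben-Efraim, Farr\`as and Moya independently settled the case of four symbols and also characterized the $6$-entropic matroids. Simonis and Ashikhmin~\cite{sa} showed that the non-Pappus matroid is $9$-entropic.

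\section{The Cases \boldmath{$p=2$} and \boldmath{$p=3$}}\label{sec:main}
Call a set $L\subseteq\F_p^n$ \emph{Latin} if every assignment of values to any $n-1$ of the coordinates extends to exactly one point of $L$.

\begin{lemma}\label{lem:latin}
For $p\in\{2,3\}$ and $n\ge1$, every Latin set $L\subseteq\F_p^n$ is a hyperplane.
\end{lemma}
\begin{proof}
For $n=1$, the set $L$ is a point, as required. For $n>1$, the slices $L_t=\{x\in\F_p^{n-1} : (x,t)\in L\}$, $t\in\F_p$, are Latin, so they are hyperplanes by induction. They are disjoint, since $x$ determines $t$, and hence parallel. Thus $L_t=\{x : \ell(x)=\pi(t)\}$ for one nonzero linear form $\ell$ and a permutation $\pi$ of $\F_p$. Since $p!=p(p-1)$, every permutation of $\F_p$ is one of the maps $t\mapsto at+b$ with $a\neq0$. Therefore $L$ is a hyperplane $\{(x,t) : \ell(x)-at=b\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
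One direction is Lemma~\ref{lem:easy}. For the other, let $X$ be a random vector in $\F_p^E$ whose entropies are the ranks of $M$. Translating $X$ changes no entropy, so we may assume that $0$ is an outcome. Let $A$ be the matrix whose rows are the outcomes of $X$. We claim that $A$ represents $M$.

If $S$ is independent, then every vector of $\F_p^S$ is an outcome of $X[S]$ by (H1). So the columns in $S$ are linearly independent.

If $S$ is a circuit, then for each $e\in S$ the set $S\setminus\{e\}$ is independent and has the same rank as $S$. By (H1) and (H2), every vector of $\F_p^{S\setminus\{e\}}$ extends to exactly one outcome of $X[S]$. By Lemma~\ref{lem:latin}, the outcomes of $X[S]$ form a hyperplane. It contains $0$, so its equation is a linear dependence among the columns in $S$. Every dependent set contains a circuit, and the claim follows.
\end{proof}

\section{The Case \boldmath{$q=9$}}
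Abbe and Spirkl complement Theorem~\ref{thm:main} by quoting the following result.

\begin{theorem}[Simonis and Ashikhmin~\cite{sa}]
There is a $9$-entropic matroid that is not representable over any field.
\end{theorem}

We verify it with the Dowling geometry of the quaternion group, for which no ranks of large matrices have to be computed. This example is known. The obstruction to representability is due to Dowling~\cite{dowling}, and multilinear representations of such geometries appear in References~\cite{pvz,bbpt}.

\begin{proof}
Over $\F_3$, the matrices
\[
a=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
b=\begin{bmatrix}1&1\\1&-1\end{bmatrix}
\]
satisfy $a^2=b^2=-I$ and $ba=-ab$. They generate the group $G=\{\pm I,\pm a,\pm b,\pm ab\}$. Each $g\ne I$ in $G$ has $g=-I$ or $g^2=-I$, so it fixes no nonzero vector. Let $Y_1,Y_2,Y_3$ be independent and uniform on $\F_3^2$, and consider these three variables together with
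\[
Z_{ij}^g=Y_i-gY_j \qquad (1\le i<j\le3,\ g\in G).
\]

A set $S$ of these variables is a linear function of $(Y_1,Y_2,Y_3)$, so its entropy in base $9$ is $3-\log_9|K|$, where $K$ is the kernel. To count $K$, form a graph on $\{1,2,3\}$ with an edge $ij$ for each $Z_{ij}^g\in S$. In each component, the equations along a spanning tree give $y_i=g_iy$, with $g_i\in G$ and one parameter $y\in\F_3^2$. Every other equation on that component reduces to $y=0$ or to $y=gy$ with $g\in G$, so it either holds identically or forces $y=0$. Hence $|K|$ is a power of $9$. All entropies are therefore integers, and since entropy is monotone and submodular, they define a $9$-entropic matroid.

Suppose that this matroid is represented over a field, and let $e_1,e_2,e_3$ be the linearly independent vectors representing $Y_1,Y_2,Y_3$. As $\{Y_i,Y_j,Z_{ij}^g\}$ is a circuit, we may scale the vector of $Z_{ij}^g$ to be $e_i-c_{ij}(g)e_j$ with $c_{ij}(g)\ne0$. The identity $Z_{13}^{gh}=Z_{12}^g+gZ_{23}^h$ shows that these three elements are dependent, which forces $c_{13}(gh)=c_{12}(g)c_{23}(h)$. It follows that
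\[
c_{13}(gh)\,c_{13}(I)=c_{13}(g)\,c_{13}(h)\qquad\text{for all } g,h\in G,
\]
and so $c_{13}(ab)=c_{13}(ba)$. Thus $Y_1-abY_3$ and $Y_1+abY_3$ are represented by the same vector. But together they determine $Y_1$ and $Y_3$, so they have rank two, a contradiction.
\end{proof}

\section{Comments for General Primes \boldmath{$p$}}
Section~\ref{sec:main} uses the assumption $p\le3$ only in the equality $p!=p(p-1)$. For every prime $p\ge5$, Lemma~\ref{lem:latin} is false already for $n=2$. Indeed, a transposition of $\F_p$ fixes at least two points without being the identity, so it is not affine, and its graph is a Latin set that is not a line. This shows only that the matrix of outcomes need not be a representation. It does not decide whether all $p$-entropic matroids are $\F_p$-representable, and for $p=5$ they are~\cite{kk5}.

\section{Application: Entropic Matroids in Coding}
Random vectors with integer entropies arise as limits in the polarization of correlated sources; see Reference~\cite{as}. The proof above also recovers the known fact that, over two or three symbols, such a vector is a uniformly random word of an affine code.

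\begin{corollary}
Let $p\in\{2,3\}$, and let $X$ be a random vector in $\F_p^E$ such that $H(X[S])$, in base $p$, is an integer for every $S\subseteq E$. Then $X$ is uniform on an affine subspace of $\F_p^E$.
\end{corollary}
\begin{proof}
The entropies of $X$ define a matroid. Translate $X$ and form $A$ as in the proof of Theorem~\ref{thm:main}. Then $X$ takes its values in the row space of $A$, which has dimension $r(E)=H(X)$. By (H1), it is uniform on that space.
\end{proof}

To compress such a source it is enough to store the coordinates in a basis of its matroid. The remaining coordinates are recovered by an affine map.

\end{document}
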